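# Optimal Regret for Recommendation Aided Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station caches $C$ of $N$ contents, recommends $R$ cached contents to each of $U$ users, and observes only requests for cached contents. Pavamana and Singh bounded the regret of this problem by a term of order $U^2\log T/\Delta_k$ for every suboptimal content $k$. We determine the optimal coefficient of $\log T$, apart from one boundary case. It is at least $2UC$ times smaller than theirs. It also improves on the classical multiple-play coefficient, by a factor that can grow linearly in $N$. We also give an efficient index algorithm and a matching worst-case lower bound. Let $M$ be the mean number of requests per slot that ignore the recommendations. For $N\ge 2C$, $R\le C/2$ and $M\le C$, the minimax regret is $\Theta(\min\{MT,\sqrt{MCT}\}+N\log(1+MT/N))$ at every horizon. Finally, when $R<C$, the optimal coefficient is unchanged if the recommendation acceptabilities are unknown.

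## I. Introduction

An edge cache reduces backhaul traffic only if it holds what users ask for. Recommendations steer some requests towards the cache. The remaining requests follow the users' own preferences, which must be learned from cache hits.

Pavamana and Singh [1] cast this task as a combinatorial multi-armed bandit (CMAB). Let $\bar w$ be the mean recommendation acceptability and $\eta>0$ a parameter with $\bar w\le1-4^{-\eta}$. Their main theorem bounds the expected regret by

$$16U^2(1-\bar w)^{1/\eta}\sum_{k\text{ suboptimal}}\frac{\log T}{\Delta_k}+O(1). \tag{1}$$

This bound treats the contents as unrelated arms. However, each user makes one request per slot, so the popularities have a fixed total. It follows that few contents can be popular. It also follows that measuring some contents can rule out all the others. We use the first fact for worst-case regret and the second for instance-dependent regret.

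### A. Related Works

The analysis in [1] adapts that of matroid bandits [2]. For independent arms, the optimal coefficient of $\log T$ is a sum of Kullback–Leibler (KL) terms, one per suboptimal arm [3], [4]. We call it $c_{\rm KL}$. Covariance-adaptive bounds [5] also sum over the arms.

Bura et al. [6] study one user without recommendations. They obtain $O(\log T)$ regret, and bounded regret given side information on the popularity profile. They ask whether posterior sampling has bounded regret without that information.

With full observation, worst-case caching regret has order $\sqrt{CT}$ [7], whereas general semi-bandit algorithms give $\sqrt{NCT}$ [8]. Better bounds are known for sparse rewards, even adversarial ones. For one user without recommendations, [9] gives $O(\sqrt{T\log N}+N\log T)$ when $C=1$. For general $C$, [10] gives $\widetilde O(|\Pi|+\sqrt{CT\log|\Pi|})$ with $|\Pi|=\binom NC$.

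Graves and Lai [11] express optimal regret in structured problems through an optimization program. Estimate-and-test algorithms attain such programs under various conditions [11]–[13]. Our Algorithm 2 follows that design, which we do not claim as new.

**Our Contributions.**

1. We give an efficient algorithm with finite-time gap-dependent and worst-case bounds for all acceptabilities (Theorem 1).
2. We prove lower bounds that give the minimax regret up to a universal constant in the regime stated in the abstract (Theorem 2). For i.i.d. requests, this removes the factor $\sqrt{\log N}$ of [9], covers every cache size up to $N/2$, and shows that an additive term $N\log(1+MT/N)$ is necessary.
3. One algorithm attains both the worst-case bound and the optimal coefficient $c^*$ of $\log T$ (Theorem 3). We locate the threshold for bounded regret and show that $c^*$, unlike $c_{\rm KL}$, can stay bounded as $N$ grows (Theorem 4).
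4. We prove regret bounds for unknown acceptabilities, for which [1] has none (Theorem 5).

*Organisation of the paper.* Section II gives the model, and Section III the algorithms and main results. Section IV treats unknown acceptabilities. Section V evaluates the bounds on examples, and Section VI concludes. The theorems are proved in the Appendix.

## II. System Model and Caching Problem

Let $1\le R\le C<N$. In slot $t$ the base station chooses an *action*: a cache $y(t)$ of $C$ contents and, for each user $u$, a list $\mathcal R_u\subseteq y(t)$ of $R$ contents. The algorithms of [1] have this form. User $u$ requests one content, with distribution

$$p_u^{\rm req}(i)=\frac{w_u}{R}\mathbf 1\{i\in\mathcal R_u\}+(1-w_u)p_u^{\rm pref}(i).$$

Given the action, requests are independent of each other and of the past. Independence across users is not stated in [1]; Remark 2 treats dependent users.

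The base station observes the number of requests $Z_i(t)$ for each $i\in y(t)$. The preferences $p_u^{\rm pref}$ are unknown. The acceptabilities $w_u\in[0,1]$ are known, except in Section IV.

### A. Content Caching Problem

Define

$$\mu_i=\sum_u(1-w_u)p_u^{\rm pref}(i),\qquad W=U\bar w,\qquad M=\sum_i\mu_i=U(1-\bar w).$$

We assume $M>0$, since otherwise every request is a hit. For the analysis, order the contents so that $\mu_1\ge\dots\ge\mu_N$, and put

$$\mathcal Y=\{1,\dots,C\},\qquad \theta=\mu_C,\qquad \tau=\sum_{k>C}\mu_k .$$

An action with cache $S$ has $W+\sum_{i\in S}\mu_i$ expected hits. As in [1, Lemma 1], the regret is therefore

$$\operatorname{Reg}(T)=\sum_{t=1}^T\Big(\sum_{j\in\mathcal Y}\mu_j-\sum_{i\in y(t)}\mu_i\Big).$$

Each slot contributes between $0$ and $M$.

For $k\notin\mathcal Y$, let $\Delta_k$ be the least positive value of $\mu_j-\mu_k$ over $j\in\mathcal Y$. For $j\in\mathcal Y$, let $\Delta_j$ be the least positive value over $k\notin\mathcal Y$. An empty minimum is $\infty$. If the optimal cache is unique, then $\Delta_k=\theta-\mu_k$.

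A policy is *consistent* if its expected regret is $o(T^s)$ for every $s>0$ on every instance. We write $\log_+v=\log\max\{1,v\}$. Unless stated otherwise, $c$ is a universal positive constant that may change between occurrences.

We use the inequalities of Hoeffding and Pinsker, the chain rule for KL divergence, and two further standard facts [14].

- *Ville:* a nonnegative supermartingale started at $1$ ever reaches $z$ with probability at most $1/z$.
- *Bretagnolle–Huber:* $\mathbb E_P\phi+\mathbb E_Q(1-\phi)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every $[0,1]$-valued $\phi$.

## III. Algorithm Design

### A. An Index Algorithm

We choose the lists by one of two rules.

- **Shared rule** (for $R<C$). All users receive the same uniformly random $R$-subset of the cache. A content is *sampled* when it is cached but not listed. Set $\rho=1-R/C$ and $b=0$.
- **Independent rule.** Users receive independent uniformly random $R$-subsets of the cache. Every cached content is sampled. Set $\rho=1$ and $b=W/C$.

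Under either rule, a cached content is sampled with probability $\rho$. The successive samples $Z_i$ of content $i$ are i.i.d. sums of $U$ independent Bernoulli variables, with mean $\nu_i=\mu_i+b$. Put

$$V=M+Nb=\sum_i\nu_i,\qquad K=M+Cb,$$

so that $\sum_{j\in\mathcal Y}\nu_j\le K\le U$.

The algorithm has parameters $\hat V>0$ and $\kappa\ge\max\{1,K/C\}$. In this section we take $\hat V=V$ and $\kappa=\max\{1,K/C\}$. Let

$$\alpha_t=\sqrt{\rho Ct/\hat V},\qquad \gamma_t=\frac{10\kappa}{\rho(t+1)},\qquad B=\frac{\kappa N}{\rho}.$$

A content is *seen* once one of its samples is positive. A seen content whose $n$ samples sum to $X$ has index

$$I(X,n,\alpha)=\frac1n\Big(\sqrt X+2\sqrt{\log_+(\alpha^2X/n^2)}\Big)^2 . \tag{2}$$

> **Algorithm 1: UCB with screening.** In slot $t$:
>
> 1. Compute the index $I_i$ of each seen content, using $\alpha=\alpha_t$.
> 2. Find $\lambda>0$ and $x\in[0,1]^N$ with $\sum_ix_i=C$ such that:
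>    - each seen $i$ has $x_i=1$ if $I_i>\lambda$, and $x_i=0$ if $I_i<\lambda$;
>    - each unseen $i$ has $x_i=\min\{1,\gamma_t/\lambda\}$.
> 3. Draw a cache with inclusion probabilities $x_i$.
> 4. Draw the lists and record the samples.

Step 2 has a solution because the total decreases from $N$ to $0$ as $\lambda$ grows, and ties fill its jumps. For Step 3, place intervals of lengths $x_i$ end to end and select those that contain a point of a uniformly shifted integer grid.

**Remark 1.** The logarithm in (2) is modelled on MOSS [15]. Here it scales with the empirical popularity, which makes the exploration cost of a seen content proportional to $\nu_i$. The rule for unseen contents resembles the soft exploration of log-barrier methods [9]. Keeping these two mechanisms separate is what removes the extra logarithmic factors.

Let $\vartheta$ be the smaller of $K/C$ and the least positive $\nu_j$ with $j\in\mathcal Y$. If the optimal cache is unique, then $\vartheta=\theta+b$.

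**Theorem 1.** *On every instance and for every $T$, Algorithm 1 satisfies*

$$\mathbb E\operatorname{Reg}(T)\le c\sqrt{VCT/\rho}+cB\log(1+KT/B) \tag{3}$$

*and*

$$\mathbb E\operatorname{Reg}(T)\le\frac{c\,\Gamma}{\rho}\log\Big(e+\frac{UCT}V\Big)+\frac{cV}{\rho C}\sum_{j\in\mathcal Y}\frac1{\Delta_j}, \tag{4}$$

*where*

$$\Gamma=\sum_{k\notin\mathcal Y}\Big(\frac{\vartheta}{\Delta_k}+\log C\Big)+N\Big(\kappa+\log\frac K{C\vartheta}\Big).$$

*Proof.* See Appendix A.

**Remark 2.** The factor multiplying $\log T/\Delta_k$ is at least $4U^2$ in (1). In (4) it is $c\vartheta/\rho$, where $\vartheta\le U/C$, and $\bar w$ is unrestricted.

If users within a slot are dependent, replace each sample $Z$ by a Bernoulli$(Z/U)$ draw. The proof then applies as for one user with rates $\nu_i/U$, and the resulting bounds are multiplied by $U$.

**Theorem 2.** *Let $N\ge2C$. Fix the acceptabilities, a horizon $T$ and any policy.*

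*(a) Some preference distribution, common to all users, gives*

$$\mathbb E\operatorname{Reg}(T)\ge c^{-1}\Big[\min\{MT,\sqrt{MCT}\}+N\log\Big(1+\frac{MT}N\Big)\Big]. \tag{5}$$

*(b) Suppose all $w_u$ are equal, and put $J=C-R+\frac{C}{1+NW/(CM)}+\frac CN$. If $T\ge N^2/(MJ)$, then some instance gives $\mathbb E\operatorname{Reg}(T)\ge c^{-1}C\sqrt{MT/J}$.*

*Proof.* See Appendix D.

**Corollary 1.** *Suppose $N\ge2C$ and $M\le C$, and that $R\le C/2$ or $\bar w=0$. For every $T$, the minimax regret is within universal constant factors of the bracket in (5).*

*Proof.* One of the rules has $b=0$, $\rho\ge1/2$ and $\kappa=1$. Combine (3), (5) and $\operatorname{Reg}(T)\le MT$. ∎

**Remark 3.** With the better of the two rules, the $\sqrt T$ term of (3) matches Theorem 2(b) for all $R<C$ and all $M$. It also matches for $R=C$ when $W\le CM$. Long lists therefore slow learning. At $w_u=1/2$, the leading term has order $\sqrt{UCT}$ for $R\le C/2$, but $\sqrt{UNT}$ for $R=C$.

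### B. The Optimal Coefficient of $\log T$

Let $\mathcal A$ be the finite set of actions, and $\mathcal A(S)$ the actions with cache $S$. Let $\Delta(a)$ be the one-slot regret of action $a$.

Let $\mathcal Q$ be the compact set of all preference profiles, and $P$ the true profile. For $Q\in\mathcal Q$, write $\mu^Q$ for its rates and $Q_a$ for the law of the observed count vector under $a$. Define

$$\operatorname{Alt}(S)=\Big\{Q\in\mathcal Q:\max_{k\notin S}\mu_k^Q\ge\min_{j\in S}\mu_j^Q\Big\},$$

$$\Lambda=\{Q\in\operatorname{Alt}(\mathcal Y):Q_a=P_a\text{ for all }a\in\mathcal A(\mathcal Y)\}.$$

When the optimal cache is unique, the Graves–Lai program for this problem is

$$c^*=\inf\Big\{\sum_ax_a\Delta(a):\ x\ge0,\ \sum_ax_a\mathrm{KL}(P_a\|Q_a)\ge1\ \ \forall Q\in\Lambda\Big\}, \tag{6}$$

with $0\cdot\infty=0$.

Algorithm 2 uses a probing subroutine. Let $n_a$ and $\hat P_a$ be the number of plays and the empirical law of action $a$ in probe slots only. With $\omega=(U+1)^C$, the *evidence* for a cache $S$ is

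$$\mathcal E(S)=\inf_{Q\in\operatorname{Alt}(S)}\sum_a\big[n_a\mathrm{KL}(\hat P_a\|Q_a)-\omega\log(n_a+1)\big].$$

It starts at $-\infty$ and is recomputed after each probing round. Put $f(t)=\log t+2\log\log(et)$.

> **Algorithm 2: Caching with certification.** In slot $t$:
>
> 1. If some $S$ has $\mathcal E(S)\ge f(t)$, cache it with any lists.
> 2. Otherwise, if at most $e^{\sqrt{\log t}}/U-1$ probe slots have been used, make the next play of Algorithm 3.
> 3. Otherwise, make the next play of Algorithm 1, which keeps its own clock and data.

> **Algorithm 3: Probing subroutine.** In an initial round, play each action once. Each later round is of one of two types.
>
> *Free round.* Call $S$ *isolated* if every $Q\in\operatorname{Alt}(S)$ has some $a\in\mathcal A(S)$ with $\|\hat P_a-Q_a\|_\infty>n_a^{-1/4}$. If some $S$ is isolated, play each action of $\mathcal A(S)$ once.
>
> *Planned round.* Otherwise, let this be the $r$th planned round. Let $\hat S$ be the cache of an action with the largest empirical mean number of hits. Let $\hat\Delta(a)$ be the empirical shortfall of $a$ from that action. Choose $x^r\in[r^{-1/2},\log(er)]^{\mathcal A}$ to minimize $\sum_ax_a\hat\Delta(a)$ subject to
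> $$\sum_ax_a\mathrm{KL}(\hat P_a\|Q_a)\ge1\qquad\forall Q\in\operatorname{Alt}(\hat S).$$
> If this is infeasible, take $x^r=\mathbf 1$. Play each $a$ until its total number of plays in planned rounds is $\lceil\sum_{s\le r}x_a^s\rceil$.

The next lemma is where the fixed total enters.

**Lemma 1.** *Every $Q\in\Lambda$ satisfies $\sum_{k>C}\mu_k^Q=\tau$ and $\max_{k>C}\mu_k^Q\ge\theta$.*

*Proof.* Comparing mean counts under an action of $\mathcal A(\mathcal Y)$ gives $\mu_j^Q=\mu_j$ on $\mathcal Y$. Both rate vectors sum to $M$, and $Q\in\operatorname{Alt}(\mathcal Y)$. ∎

**Theorem 3.**

*(a) On every instance, the expected regret of Algorithm 2 exceeds that of Algorithm 1 by at most $2M+(1-\bar w)e^{\sqrt{\log T}}$. In particular, Algorithm 2 is consistent and satisfies (3).*

*(b) If $\mu_C>\mu_{C+1}$, its expected regret is at most $c^*\log T+o(\log T)$. If $\tau<\theta$, its expected regret is bounded in $T$.*

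*(c) Suppose $\mu_C>\mu_{C+1}$, and that $R<C$ or $\tau\ne\theta$. Then every consistent policy has expected regret at least $c^*\log T-o(\log T)$.*

*Proof.* See Appendix E.

We now bound $c^*$ explicitly. Let $b_0=0$ if $R<C$, and $b_0=W/C$ if $R=C$. Let $d(x,y)=U\,\mathrm{kl}(x/U,y/U)$, where $\mathrm{kl}$ is the Bernoulli divergence. The standard bound $d(x,y)\ge(x-y)^2/(2\max\{x,y\})$ gives

$$c_{\rm KL}:=\sum_{k>C}\frac{\Delta_k}{d(\mu_k+b_0,\theta+b_0)}\le\sum_{k>C}\frac{2(\theta+b_0)}{\Delta_k}\le\frac{2U}C\sum_{k>C}\frac1{\Delta_k}. \tag{7}$$

**Theorem 4.** *Suppose $\mu_C>\mu_{C+1}$.*

*(a) If $\tau<\theta$, or if $\tau=\theta$ and $b_0=0$, then $c^*=0$. If $\tau>\theta$, then $c^*>0$.*

*(b) If $\tau\ge\theta$, then $c^*<c_{\rm KL}$.*

*(c) For every $L\in\{C,\dots,N\}$ with $\tau_L:=\sum_{k>L}\mu_k<\theta$,*

$$c^*\le\sum_{k=C+1}^{L}\frac{2(\theta+b_0)}{\Delta_k}+\frac{2}{(\theta-\tau_L)^2}\Big(\sum_{k=C+1}^L\sqrt{(\mu_k+b_0)\Delta_k}\Big)^2. \tag{8}$$

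*Proof.* See Appendix F.

**Remark 4.** Contents ranked below $L$ enter (8) only through their total mass, however many there are. Theorems 3 and 4 also bear on the question in [6]. Bounded regret needs no side information when $\tau<\theta$, and no consistent policy achieves it when $\tau>\theta$.

## IV. Unknown Recommendation Acceptabilities

When the $w_u$ are unknown, let $\mathcal Q$ contain all pairs of preferences and acceptabilities. In Algorithm 1, take $\kappa=\max\{1,U/C\}$ and choose $\hat V$ as follows.

Suppose first that $R<C$ and $N\ge2C$. Algorithm 1 begins by playing two disjoint caches in successive pairs of slots, until some pair contains a miss. The number of misses in a slot is observable, since it equals $U-\sum_{i\in y(t)}Z_i(t)$. If this takes $\sigma$ pairs and the last has $X$ misses, set $\hat V=X/\sigma$ and start afresh with the shared rule.

In the other cases, use the independent rule with $\hat V=UN/C$.

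**Theorem 5.** *With these changes, Algorithm 2 uses no knowledge of the $w_u$ and has the following guarantees.*

*(a) If $R<C$, Theorem 3(b) holds with the same $c^*$ as for known acceptabilities.*

*(b) If $R=C$ and $\mu_C>\mu_{C+1}$, the expected regret is at most $c_{\rm KL}\log T+o(\log T)$.*

*(c) If $R<C$ and $N\ge2C$, then (3) holds with $V=K=M$ and $\kappa=\max\{1,U/C\}$. In particular, the rate of Corollary 1 is attained when $R\le C/2$ and $U\le C$.*

*Proof.* See Appendix G.

## V. Numerical Comparison of the Bounds

The following examples evaluate the formulas above; they are not simulations.

*a) The parameters of [1].* Take $U=C=20$, $\eta=4$ and $\bar w=0.95$. The factor multiplying $\sum_k\log T/\Delta_k$ in (1) is about $3026$. By (7), ours is at most $0.1$ for $R<C$, and at most $2$ for $R=C$.

*b) Zipf popularity.* Let $\mu_i\propto i^{-\beta}$ with $\beta>1$, and suppose $R<C$ or $\bar w=0$. Then $\tau_L\le\theta/2$ once $L^{\beta-1}\ge2C^\beta/(\beta-1)$ or $L=N$. Since $b_0=0$, the right side of (8) is invariant under scaling of $\mu$. Hence $c^*$ is bounded by a function of $C$ and $\beta$ alone. Both $c_{\rm KL}$ and the coefficient in (1) grow linearly in $N$.

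*c) Geometric popularity.* If $\mu_i\propto q^i$ with $0<q\le1/2$, then $\tau<\theta$. The regret of Algorithm 2 is therefore bounded in $T$.

## VI. Conclusion and Future Work

Using the fixed total of the request rates, we obtained the optimal coefficient of $\log T$ and, in the regime of Corollary 1, the minimax rate at every horizon.

Several questions remain. Algorithm 2 enumerates all actions, and its $o(\log T)$ term is not explicit, so an efficient algorithm attaining (8) would be useful. We have not shown that the additive term of (3) is tight outside Corollary 1. The instance-dependent lower bound omits the case $R=C$, $\tau=\theta$.

## Appendix

### A. Proof of Theorem 1

Write $[z]_\epsilon^m=\min\{z,m\}\mathbf 1\{z\ge\epsilon\}$. Extend the samples of each content to an infinite i.i.d. sequence. For a content of mean $\nu$, let $X_n$ be the sum of its first $n$ samples. Put $I_n(\alpha)=I(X_n,n,\alpha)$, which is $0$ when $X_n=0$, and

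$$\xi(\alpha)=\sup_{n:X_n\ge1}(\nu-I_n(\alpha))_+ ,$$

with $\sup\emptyset=0$. A subscript identifies the content when needed.

**Lemma 2.** *For $\alpha>0$ and $m\ge\epsilon>0$:*

1. $\mathbb P(\xi(\alpha)\ge\epsilon)\le c(\alpha\epsilon)^{-3}$.
2. $\sum_{n\ge1}\mathbb E(I_n(\alpha)-\nu-1/\alpha)_+\le c\alpha\nu$.
3. $\sum_{n\ge1}\mathbb E[I_n(\alpha)-\nu]_\epsilon^m\le c\big(\nu/\epsilon+\log(em/\epsilon)\big)\log(e+\alpha^2U)$.

*Proof.* See Appendix B.

Let $\mathcal D_t$ be the set of contents seen before slot $t$. We omit $t$ from $x_i$, $I_i$ and $\lambda$. Put $m=3K/C$, $\epsilon_i=\max\{\nu_i,\vartheta\}$ and

$$\Psi_t=\sum_{j\in\mathcal Y\setminus\mathcal D_t}\nu_j,\qquad g_t=\min\{K,N\gamma_t\},\qquad O_t=\sum_{i\in\mathcal D_t,\ \nu_i\le m}x_i[I_i-\nu_i]_{\epsilon_i}^m .$$

**Lemma 3.** $\sum_{t\le T}\mathbb E\Psi_t\le K+2\sum_{t\le T}(g_t+\mathbb EO_t)$.

*Proof.* See Appendix C.

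Since $K\le B$, comparison with an integral gives

$$K+\sum_{t\le T}g_t\le2\sum_{t\le T}\min\{K,10B/t\}\le cB\log(1+KT/B). \tag{9}$$

Content $i$ is sampled with conditional probability $\rho x_i$, each sample increases its count, and the index is nondecreasing in $\alpha$. Hence, for any nondecreasing $\phi\ge0$,

$$\mathbb E\sum_{t\le T}\mathbf 1\{i\in\mathcal D_t\}\,x_i\,\phi(I_i-\nu_i)\le\frac1\rho\sum_{n\ge1}\mathbb E\,\phi(I_{i,n}(\alpha_T)-\nu_i). \tag{10}$$

Because $\sum_ix_i=C$, the conditional expected regret of slot $t$ is

$$\mathrm{reg}_t=\sum_{j\in\mathcal Y}(1-x_j)(\nu_j-\lambda)+\sum_{k\notin\mathcal Y}x_k(\lambda-\nu_k)\le K .$$

Step 2 of the algorithm gives three facts:

- a seen $j$ with $x_j<1$ has $\nu_j-\lambda\le\xi_j(\alpha_t)$;
- a seen $k$ with $x_k>0$ has $\lambda\le I_k$;
- an unseen $k$ has $x_k\lambda\le\gamma_t$.

*Proof of (3).* Let $G_t=C/\alpha_T+\sum_{i\in\mathcal D_t}x_i(I_i-\nu_i-1/\alpha_T)_+$. Then $O_t\le G_t$. The three facts and $\mathrm{reg}_t\le K$ give

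$$\mathrm{reg}_t\le\Psi_t+\sum_{j\in\mathcal Y}\xi_j(\alpha_t)+g_t+G_t .$$

Lemma 2(1) gives $\mathbb E\xi_j(\alpha_t)\le c/\alpha_t$. Lemma 2(2) and (10) give $\sum_t\mathbb EG_t\le CT/\alpha_T+c\alpha_TV/\rho$. With Lemma 3 and (9), we obtain, for any admissible $\hat V$ and $\kappa$,

$$\mathbb E\operatorname{Reg}(T)\le c\sqrt{CT/\rho}\,\Big(\sqrt{\hat V}+V/\sqrt{\hat V}\Big)+cB\log(1+KT/B). \tag{11}$$

Taking $\hat V=V$ proves (3).

*Proof of (4).* We use a fractional form of the pairing in [2]. Choose $x_{jk}\ge0$, for $j\in\mathcal Y$ and $k\notin\mathcal Y$, with $\sum_kx_{jk}=1-x_j$ and $\sum_jx_{jk}=x_k$. Then $\mathrm{reg}_t=\sum_{j,k}x_{jk}(\nu_j-\nu_k)$.

A positive difference $\nu_j-\nu_k$ lies between $\max\{\Delta_j,\Delta_k\}$ and $M$. One of $\nu_j-\lambda$ and $\lambda-\nu_k$ is at least half of it. Therefore

$$\tfrac12\mathrm{reg}_t\le\Psi_t+g_t+\sum_{j\in\mathcal Y}[\xi_j(\alpha_t)]_{\Delta_j/2}^M+\sum_{k\in\mathcal D_t\setminus\mathcal Y}x_k[I_k-\nu_k]_{\Delta_k/2}^M .$$

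By Lemma 2(1), the term for $j$ has mean at most $c\min\{\alpha_t^{-1},\alpha_t^{-3}\Delta_j^{-2}\}$. Its sum over $t$ is at most $cV/(\rho C\Delta_j)$.

Put $\ell=\log(e+UCT/V)$. By (10) and Lemma 2(3), the term for $k$ has total mean at most $c\rho^{-1}\ell\,(\nu_k/\Delta_k+\log(eM/\Delta_k))$ when $\Delta_k<\infty$, and it vanishes otherwise. Here $\nu_k\le\vartheta$ and

$$\log\frac M{\Delta_k}\le\log\frac K{C\vartheta}+\log C+\frac\vartheta{\Delta_k}.$$

In the same way, $\sum_t\mathbb EO_t\le c\rho^{-1}\ell N(1+\log(K/(C\vartheta)))$. Finally, $K/B\le C/N\le UC/V$, so (9) is at most $cB\ell$. Applying Lemma 3 and adding these bounds proves (4). ∎

### B. Proof of Lemma 2

We may assume $\nu>0$. For all $n'\ge0$ and $z\ge0$,

$$\mathbb P\big(\exists n\ge n':\sqrt{X_n/n}\le\sqrt\nu-z\big)\le e^{-n'z^2}. \tag{12}$$

To see this for $0<z<\sqrt\nu$, let $u=1-z/\sqrt\nu$. The process $u^{X_n}e^{n\nu(1-u)}$ is a supermartingale. If $X_n\le n\nu u^2$, then $\log u\ge1-1/u$ shows that its logarithm is at least $n\nu(1-u)^2=nz^2$. Now apply Ville's inequality. The case $z=\sqrt\nu$ follows by a limit, and the other cases are trivial.

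*Part 1.* We may assume $1/\alpha\le\epsilon\le\nu$. It suffices to bound the probability that $I_n\le\nu-\epsilon$ for some $n$ with $X_n\ge1$. Put $s=\alpha\nu\ge\alpha\epsilon$.

Suppose first that $X_n\le n\nu/16$. Since $X_n\ge1$, we have $n\nu\ge nI_n\ge8\log(\alpha/n)$. If $n\nu<s^{1/3}$, then $\alpha/n>s^{2/3}$. Thus $n\nu\ge\min\{s^{1/3},\frac{16}3\log s\}$ in either case. Applying (12) with $z=\frac34\sqrt\nu$ bounds the probability by $cs^{-3}$.

Suppose instead that $X_n>n\nu/16$. With $H=\alpha^2\nu/16$ and $z_0=\epsilon/(2\sqrt\nu)$,

$$\sqrt{X_n/n}\le\sqrt\nu-z_0-2\sqrt{\log_+(H/n)/n}.$$

Apply (12) on each range $2^l\le n<2^{l+1}$. The total probability is at most

$$\sum_{l\ge0}(2^{l+1}/H)^2e^{-2^lz_0^2}\le c(Hz_0^2)^{-2}\le c(\alpha\epsilon)^{-4}.$$

*Part 2.* Let $\delta_n=(X_n/n-\nu)_+$. Since $X_n$ is a sum of independent Bernoulli variables,

$$\mathbb E\delta_n\le\min\{\nu,\sqrt{\nu/n}\},\qquad \mathbb E\delta_n^4\le\nu/n^3+3\nu^2/n^2 .$$

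Use the first bound for $n\le\max\{1/\epsilon,\nu/\epsilon^2\}$. For larger $n$, use $\delta_n\mathbf 1\{\delta_n\ge\epsilon\}\le\delta_n^4/\epsilon^3$. For every $\epsilon>0$, this gives

$$\sum_n\mathbb E\big[\delta_n\mathbf 1\{\delta_n\ge\epsilon\}\big]\le c\nu/\epsilon. \tag{13}$$

Let $v_n=\alpha^2X_n/n^2$. Because $X_n$ is an integer,

$$I_n-\frac{X_n}n\le\frac{4\sqrt{v_n}}\alpha\Big(\sqrt{\log_+v_n}+\log_+v_n\Big)\le\frac c\alpha\min\{v_n^{3/4},v_n^2\}.$$

Put $h=\alpha^2\nu$. Jensen's inequality and $X_n^{3/4}\le X_n$ give $\mathbb Ev_n^{3/4}\le\min\{(h/n)^{3/4},h/\sqrt{\alpha n}\}$. Also $\mathbb Ev_n^2\le\alpha^2h/n^3+h^2/n^2$. Splitting the sum at $n=\max\{\alpha,h\}$ yields

$$\sum_n\mathbb E(I_n-X_n/n)\le ch/\alpha=c\alpha\nu .$$

Add (13) with $\epsilon=1/\alpha$.

*Part 3.* Put $\ell=4\log(e+\alpha^2U)$. Since $X_n\le nU$,

$$I_n-\nu\le2\delta_n+2\sqrt{\nu\ell/n}+2\ell/n\le6\max\{\delta_n,\sqrt{\nu\ell/n},\ell/n\}.$$

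By (13), $\sum_n\mathbb E[6\delta_n]_\epsilon^m\le c\nu/\epsilon$. Comparison with integrals gives $\sum_n[6\sqrt{\nu\ell/n}]_\epsilon^m\le c\nu\ell/\epsilon$ and $\sum_n[6\ell/n]_\epsilon^m\le6\ell\log(em/\epsilon)$. ∎

### C. Proof of Lemma 3

We show that, conditionally on the past,

$$\mathbb E[\Psi_{t+1}\mid\text{past}]\le\Psi_t-\frac2{t+1}(\Psi_t-g_t-O_t). \tag{14}$$

Since $\Psi_t$ is nonincreasing, we may assume $G:=g_t+O_t<\Psi_t$. As $\Psi_t\le K$, this gives $G<K$ and $g_t=N\gamma_t$.

Let $q=\min\{\lambda,m\}$ and $h(v)=(q-v)\mathbf 1\{v\le q/2\}$. If $q\ge2\vartheta$, then

$$\sum_{j\in\mathcal Y}h(\nu_j)\le\sum_ix_ih(\nu_i)\le G. \tag{15}$$

The first inequality holds because $h$ is nonincreasing and $\mathcal Y$ contains the $C$ largest means. For the second, each unseen content contributes at most $\gamma_t$. A seen content with $x_ih(\nu_i)>0$ has $I_i-\nu_i\ge q-\nu_i\ge q/2\ge\epsilon_i$, so it contributes at most its term in $O_t$.

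If $\lambda\ge m$, then $q=m\ge2\vartheta$ and $h(v)\ge m-2v$. Then (15) gives $G\ge3K-2K=K$, a contradiction. So $\lambda<m$. Also $\gamma_t<K/N<m$. Hence $\lambda':=\max\{\lambda,\gamma_t\}<m\le3\kappa$.

The contents $j\in\mathcal Y$ with $\nu_j\le\lambda'/2$ have total mass at most $G$:

- If $\lambda'=\gamma_t$, their mass is at most $C\gamma_t$.
- If $\lambda'=\lambda<2\vartheta$, their mass is zero.
- Otherwise (15) applies, and each of them has $\nu_j\le h(\nu_j)$.

A sample of content $j$ is zero with probability at most $e^{-\nu_j}$. Thus every other unseen $j\in\mathcal Y$ becomes seen in slot $t$ with probability at least

$$\frac{\rho\gamma_t}{\lambda'}\big(1-e^{-\lambda'/2}\big)\ge\frac{\rho\gamma_t}{2+\lambda'}\ge\frac{\rho\gamma_t}{5\kappa}=\frac2{t+1}.$$

This proves (14). With $\psi_t=\mathbb E\Psi_t$, it gives

$$\psi_t\le t\psi_t-(t+1)\psi_{t+1}+2(g_t+\mathbb EO_t).$$

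Sum over $t$ and use $\psi_1\le K$. ∎

### D. Proof of Theorem 2

All users share one preference distribution, so an instance is specified by rates $\mu$ that sum to $M$. We bound the average regret under two priors.

*First prior.* Take an even $n$ with $2C\le n\le N$, and let $\epsilon\le1/2$. Split $n$ contents into pairs and give the other contents rate zero. Pair $l$ has rates $(M/n)(1+\epsilon\sigma_l)$ and $(M/n)(1-\epsilon\sigma_l)$. The $\sigma_l$ are independent. With $p=C/n\le1/2$, they equal $+1$ and $-1$ with probability $p/2$ each, and $0$ otherwise.

Let $H$ be the number of nonzero $\sigma_l$. The best cache has total rate $(M/n)(C+\epsilon\min\{C,H\})$, and

$$\mathbb E\min\{C,H\}\ge C\,\mathbb E[1-(1-1/C)^H]\ge C(1-e^{-1/2})\ge C/3 .$$

Let $F_l\in[-T,T]$ be the number of slots in which the first member of pair $l$ is cached, minus that number for the second member. Then

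$$\mathbb E\operatorname{Reg}(T)\ge\frac{M\epsilon}n\Big(\frac{CT}3-\sum_l\mathbb E[\sigma_lF_l]\Big). \tag{16}$$

Fix the other pairs, and consider the one-slot divergence from $\sigma_l=0$ to $\sigma_l=\pm1$. Revealing each user's outcome, which is a cached content or a miss, can only increase it. We bound each user's divergence by the $\chi^2$ divergence, omitting users with $w_u=1$.

A cached member $i$ of the pair contributes at most

$$\frac{(1-w_u)^2\epsilon^2/n^2}{(1-w_u)/(2n)+w_u\mathbf 1\{i\in\mathcal R_u\}/R}.$$

A miss has probability at least $(1-w_u)/4$. It contributes at most $4(1-w_u)\epsilon^2/n^2$, and only if the pair meets the cache.

Let $\chi_l(a)$ be the sum of these bounds under action $a$. For every $a$,

$$\sum_l\chi_l(a)\le\frac{2\epsilon^2MJ_n}n,\qquad J_n:=\sum_u\frac{1-w_u}M\Big[C-R+\frac R{1+\frac{2nw_u}{R(1-w_u)}}+\frac{2C}n\Big].$$

Let $a_t$ be the action in slot $t$, and put $\bar\chi_l=\mathbb E[\sum_t\chi_l(a_t)\mid\sigma_l=0]$. Since $\mathbb P(\sigma_l=0)\ge1/2$, we have $\sum_l\bar\chi_l\le4\epsilon^2MJ_nT/n$.

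By the chain rule and convexity, $\bar\chi_l$ bounds the divergence from the history law given $\sigma_l=0$ to that given either sign. Pinsker's inequality then gives $\mathbb E[\sigma_lF_l]\le pT\sqrt{2\bar\chi_l}$. By Cauchy–Schwarz,

$$\sum_l\mathbb E[\sigma_lF_l]\le\frac{2CT\epsilon}n\sqrt{MJ_nT}.$$

Choose $\epsilon=\min\{1/2,\ n/(12\sqrt{MJ_nT})\}$. Then (16) yields

$$\mathbb E\operatorname{Reg}(T)\ge\min\Big\{\frac{MCT}{12n},\ \frac C{72}\sqrt{MT/J_n}\Big\}.$$

For $n=2C$ we have $J_n\le C+1$, which gives the first term of (5). For equal acceptabilities and $n=2\lfloor N/2\rfloor$ we have $J_n\le4J$, which gives part (b).

*Second prior.* If $N<5C$, the first term of (5) dominates the second up to a constant, because $\log(1+s)\le\min\{s,\sqrt s\}$. So assume $N\ge5C$. Put $g=\lfloor N/C\rfloor-1\ge4$ and $\zeta=M/(3C)$.

Give $C$ fixed contents rate $\zeta$. Form $C$ further groups of $g$ contents, and give any remaining contents rate zero. Independently, each group is in one of the following states.

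- With probability $1/2$, it is in state $0$, and all its contents have rate $2\zeta/g\le\zeta/2$.
- Otherwise it is in state $h$, for a uniformly chosen member $h$. That member has rate $3\zeta/2+\zeta/(2g)$, and the others have rate $\zeta/(2g)$.

Each group has total rate $2\zeta$. At most $C$ rates exceed $\zeta$, and at least $C$ rates are $\zeta$ or more. Hence a cache $S$ has one-slot regret

$$\sum_{i\in S}(\zeta-\mu_i)_++\sum_{i\notin S}(\mu_i-\zeta)_+ ,$$

which splits over the groups.

Fix one group and condition on the states of the others. Let $T_h$ be the number of slots in which $h$ is cached, and put $z=g^{-1}\sum_h\mathbb E_0T_h$. The group contributes at least $\zeta gz/2$ in state $0$, and at least $(\zeta/2)\mathbb E_h(T-T_h)$ in state $h$.

To bound the divergence between these states, reveal each user's outcome, whether the request followed the recommendation, and the group of each miss. The group then splits into cells: its cached singletons and its uncached remainder.

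From state $0$ to state $h$, the rate of a cell without $h$ is divided by $4$. The rate of the cell containing $h$ does not decrease. If $s$ members are cached, the one-slot divergence is therefore at most $2\zeta(s/g+\mathbf 1\{h\in S\})\log4$. Its average over $h$ is at most $6\zeta s/g$.

The chain rule, Bretagnolle–Huber with $\phi=T_h/T$, and Jensen's inequality now give

$$z+\frac1g\sum_h\mathbb E_h(T-T_h)\ge\frac T2e^{-6\zeta z}.$$

The expected contribution of the group is thus at least

$$\frac\zeta4\Big[(g-1)z+\frac T2e^{-6\zeta z}\Big]\ge\frac{g-1}{24}\log\Big(1+\frac{3\zeta T}{g-1}\Big).$$

Here we used $Av+A'e^{-v}\ge A\log(1+A'/A)$ for $v\ge0$ and $A,A'>0$, which follows by minimizing over $v$.

Since $2N/5\le C(g-1)\le N$, summing over the groups gives $\frac N{60}\log(1+MT/N)$. The larger of the bounds from the two priors proves (5). ∎

### E. Proof of Theorem 3

*Part (a).* An observation takes at most $\omega$ values. Under the uniform prior on laws over $\omega$ values, a sequence of length $n$ with counts $(n_o)$ has probability

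$$\frac{(\omega-1)!\prod_on_o!}{(n+\omega-1)!}\ge(n+1)^{-\omega}\prod_o(n_o/n)^{n_o}.$$

Multiply these mixture probabilities over the actions, and divide by the true likelihood of the probe data. The result is a nonnegative supermartingale started at $1$. It dominates

$$\exp\sum_a\big[n_a\mathrm{KL}(\hat P_a\|P_a)-\omega\log(n_a+1)\big].$$

Every suboptimal $S$ has $P\in\operatorname{Alt}(S)$. By Ville's inequality, Step 1 chooses a suboptimal cache in slot $t$ with probability at most $e^{-f(t)}$. These probabilities sum to at most $2$.

Probes cost at most $(M/U)e^{\sqrt{\log T}}$. The slots of Step 3 form an initial segment of a run of Algorithm 1, so their expected cost is at most that of a run of length $T$. This proves the comparison.

Consistency follows from (4). Bound (3) is preserved because $(M/U)e^{\sqrt{\log T}}\le2\sqrt{MT}$ and $M\le2B\log(1+K/B)$.

*Part (b).* Fix $\epsilon\in(0,1/4)$. In this part, $c$ may depend on the instance and on $\epsilon$.

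Draw an infinite sequence of probe observations for each action in advance. Let $n_0\ge1$ be the least integer such that, for every action and every $n\ge n_0$, the empirical law of the first $n$ observations is within $n^{-1/4}$ of the truth in sup norm. Hoeffding's inequality gives $\mathbb P(n_0>n)\le ce^{-\sqrt n}$.

We prove two claims for every $F\ge0$.

- **(I)** After at most $c(F+n_0)^3$ probe slots, $\mathcal E(\mathcal Y)\ge F$ holds permanently.
- **(II)** The regret of those slots is at most $\frac{c^*+\epsilon}{1-2\epsilon}F+cn_0^3$. If $\Lambda=\emptyset$, it is at most $cn_0^3$.

Suppose some $Q\in\operatorname{Alt}(S)$ agrees with $P$ on $\mathcal A(S)$. Then $S$ is not isolated once each of its actions has $n_0$ observations, so it receives at most $n_0$ free rounds. This applies to every $S\ne\mathcal Y$, with $Q=P$. It also applies to $\mathcal Y$ if $\Lambda\ne\emptyset$.

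*Case $\Lambda=\emptyset$.* By compactness, there is $\delta>0$ such that every $Q\in\operatorname{Alt}(\mathcal Y)$ has $\|P_a-Q_a\|_\infty\ge3\delta$ for some $a\in\mathcal A(\mathcal Y)$. So $\mathcal Y$ is isolated whenever all its actions have at least $n_1=\max\{n_0,\delta^{-4}\}$ observations.

Before planned round $r$, every $n_a\ge1+\sqrt{r-1}\ge\sqrt r$. Hence there are at most $n_1^2$ planned rounds. All but $cn_0^3$ probe slots therefore belong to free rounds of $\mathcal Y$, which cost nothing. This proves (II).

At the end of a round with $s\ge cn_0^3$ probes in total, every action of $\mathcal A(\mathcal Y)$ has at least $\max\{n_1,s/c\}$ observations. Pinsker's inequality gives $\mathcal E(\mathcal Y)\ge s/c-c\log(s+1)$, which proves (I).

*Case $\Lambda\ne\emptyset$.* No $Q\in\operatorname{Alt}(\mathcal Y)$ agrees with $P$ on all actions, since it would have the same unique optimal cache. By compactness and lower semicontinuity of the divergence, $c^*<\infty$.

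Choose $x^\circ>0$ with cost below $c^*+\epsilon/2$ and with $\sum_ax_a^\circ\mathrm{KL}(P_a\|Q_a)>1$ on $\Lambda$. Raise its coordinates on $\mathcal A(\mathcal Y)$, which costs nothing. As they tend to infinity, the subsets of $\operatorname{Alt}(\mathcal Y)$ on which the sum is at most $1$ are nested and compact, with empty intersection. So we may assume that the minimum of the sum over all of $\operatorname{Alt}(\mathcal Y)$ exceeds $1$.

If $\|\hat P_a-P_a\|_\infty\le\delta$ with $\delta$ small, the two laws almost surely have the same support. Their cross-entropies with any $Q_a$ then differ by a factor $1\pm c\delta$, and their entropies differ by at most $c\delta$. Thus, uniformly in $Q$,

$$(1-c\delta)\mathrm{KL}(P_a\|Q_a)-c\delta\le\mathrm{KL}(\hat P_a\|Q_a)\le(1+c\delta)\mathrm{KL}(P_a\|Q_a)+c\delta. \tag{17}$$

Let $r_0=n_0^2+r_\epsilon$, where $r_\epsilon$ is a sufficiently large deterministic integer. From the start of planned round $r\ge r_0$, (17) holds with $\delta=r^{-1/8}$. Hence $\hat S=\mathcal Y$, and $x^\circ$ is feasible in that round. Since $r^{-1/8}\log(er)\to0$, it follows that

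$$\sum_ax_a^r\Delta(a)\le c^*+\epsilon,\qquad\inf_{Q\in\operatorname{Alt}(\mathcal Y)}\sum_ax_a^r\mathrm{KL}(P_a\|Q_a)\ge1-\epsilon .$$

Between planned rounds $r\ge r_0$ and $r+1$, the total number of probes is at most $cr\log(er)$. Summing the second inequality over rounds and applying (17) gives

$$\mathcal E(\mathcal Y)\ge(1-cr^{-1/8})(1-\epsilon)(r-r_0)-cr^{7/8}\log(er)\ge(1-2\epsilon)r-r_0 .$$

So the evidence stays at least $F$ after planned round $r^*=\lceil(F+r_0)/(1-2\epsilon)\rceil$. Up to that point there are at most $cr^*\log(er^*)$ probes, with regret at most $(c^*+\epsilon)r^*+cr_0\log(er_0)$. This proves (I) and (II).

*Completing part (b).* With $F=f(T)$, claim (II) bounds the cost of all probes up to time $T$. By (I), slot $t$ reaches Step 3 only if

$$c(f(t)+n_0)^3>e^{\sqrt{\log t}}/U-1 .$$

The tail bound on $n_0$ makes these probabilities summable. So Steps 1 and 3 have bounded total expected cost. Letting $\epsilon\to0$ gives the coefficient $c^*$. If $\tau<\theta$, then $\Lambda=\emptyset$ by Lemma 1, and the probes also have bounded expected cost.

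*Part (c).* By Theorem 4(a), only $\tau>\theta$ needs proof. Take a consistent policy and a sequence of horizons attaining $\liminf\mathbb E\operatorname{Reg}(T)/\log T$, which we may assume finite. Let $T_a$ count the plays of $a$. Along a subsequence, $\mathbb ET_a/\log T\to x_a$ for every $a\notin\mathcal A(\mathcal Y)$. Set the other $x_a$ to zero, and fix $\epsilon>0$.

Let $Q\in\Lambda$ make $\mathcal Y$ strictly suboptimal. Apply Bretagnolle–Huber to the fraction of slots in which $\mathcal Y$ is not cached. Consistency under $P$ and $Q$ gives

$$\sum_a\mathbb ET_a\,\mathrm{KL}(P_a\|Q_a)\ge(1-o(1))\log T .$$

Hence $x+\epsilon\mathbf 1$ satisfies the constraint of $Q$ in (6). This is immediate if some divergence is infinite, and follows by taking the limit otherwise.

For a general $Q\in\Lambda$, choose $k>C$ with $\mu_k^Q\ge\theta$. Obtain $Q^s$ by moving a fraction $s\in(0,1)$ of each user's preference outside $\mathcal Y$ onto $k$. Then $Q^s\in\Lambda$, and $k$ has rate $(1-s)\mu_k^Q+s\tau>\theta$. So the constraint holds for $Q^s$. The constraint for $Q$ follows as $s\to0$ if all its divergences are finite, and is immediate otherwise.

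Thus $c^*\le\sum_a(x_a+\epsilon)\Delta(a)$. Let $\epsilon\to0$. ∎

### F. Proof of Theorem 4

Put $\nu_k=\mu_k+b_0$. For $k>C$, let $a_k$ be an action that caches $\mathcal Y$ with content $C$ replaced by $k$, and that lists $k$ for nobody if $R<C$.

Under $Q$, the count $Z_k$ is a sum of $U$ independent Bernoulli variables with mean $\nu_k^Q=\mu_k^Q+b_0$. The variational formula for the divergence and the AM–GM inequality give

$$\mathrm{KL}(P_{a_k}\|Q_{a_k})\ge\sup_s\Big[s\nu_k-U\log\big(1+(e^s-1)\nu_k^Q/U\big)\Big]=d(\nu_k,\nu_k^Q). \tag{18}$$

*(a)* If $\tau<\theta$, then $\Lambda=\emptyset$ by Lemma 1.

If $\tau=\theta$, every $Q\in\Lambda$ puts all the mass outside $\mathcal Y$ on one content. Since $\mu_{C+1}<\theta$, some other $k>C$ has $\mu_k>0=\mu_k^Q$. When $b_0=0$, (18) is infinite for this $k$. So arbitrarily small positive weights are feasible.

If $\tau>\theta$, form $P^s$ as in Appendix E, with $k=C+1$ and $s<1$ close to $1$. Then $P^s\in\Lambda$. Every request possible under $P$ is possible under $P^s$, so all its divergences are finite. They vanish on $\mathcal A(\mathcal Y)$, so this one constraint forces a positive cost.

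*(b)* Here $\theta+b_0\le U-\tau<U$. Give $a_k$ the positive weight $1/d(\nu_k,\theta+b_0)$. The total cost is $c_{\rm KL}$.

Each $Q\in\Lambda$ has some $k>C$ with $\mu_k^Q\ge\theta$, and by (18) this $k$ contributes at least $1$ to the constraint. By Lemma 1, another $k'>C$ has $\mu_{k'}^Q\le\mu_{k'}-\Delta_{C+1}/N$. Its contribution is bounded below by a positive number independent of $Q$. All weights can therefore be reduced by a common factor.

*(c)* Let $A=\sum_{k=C+1}^L\sqrt{\nu_k\Delta_k}$. For $C<k\le L$, give $a_k$ the weight

$$\frac{2(\theta+b_0)}{\Delta_k^2}+\frac{2A}{(\theta-\tau_L)^2}\sqrt{\frac{\nu_k}{\Delta_k}} .$$

The total cost is the right side of (8). Let $Q\in\Lambda$. If $\mu_k^Q\ge\theta$ for some $C<k\le L$, the first summand of that weight satisfies the constraint, by (18).

Otherwise a content beyond $L$ has rate at least $\theta$ under $Q$. Put $\delta_k=(\mu_k-\mu_k^Q)_+$. Lemma 1 gives $\sum_{k=C+1}^L\delta_k\ge\theta-\tau_L$, and (18) is at least $\delta_k^2/(2\nu_k)$. Terms with $\nu_k=0$ have $\delta_k=0$ and are omitted. By Cauchy–Schwarz, the second summands contribute at least

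$$\frac A{(\theta-\tau_L)^2}\sum_{k=C+1}^L\frac{\delta_k^2}{\sqrt{\nu_k\Delta_k}}\ge\frac{(\sum_{k=C+1}^L\delta_k)^2}{(\theta-\tau_L)^2}\ge1 .$$

So the weights are feasible. ∎

### G. Proof of Theorem 5

Apart from its final use of Lemma 1, the proof of Theorem 3(b) applies to any compact class of instances. It does not depend on what is played in Step 3. It therefore holds with $\Lambda$ replaced by the corresponding set $\Lambda'$ in the enlarged class. The comparison in Theorem 3(a) also carries over.

*(a)* Suppose $R<C$. For each user $u$, there are two actions in $\mathcal A(\mathcal Y)$ that differ only by one content in $u$'s list. The mean count of that content differs by $w_u/R$ between them. So every $Q\in\Lambda'$ has the true acceptabilities, and $\Lambda'=\Lambda$.

*(b)* Suppose $R=C$. Under $Q$, a cached content $i$ has mean count $\nu_i^Q=\mu_i^Q+W^Q/C$, and (18) holds with this mean. For $Q\in\Lambda'$, these means agree with the true ones on $\mathcal Y$. Hence some $k>C$ has $\nu_k^Q\ge\theta+b_0$. Any weights on the $a_k$ exceeding $1/d(\nu_k,\theta+b_0)$ are then feasible, so the value of the program is at most $c_{\rm KL}$.

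*(c)* The number $X'$ of misses in a pair of slots is a sum of independent Bernoulli variables. Its mean $v$ lies in $[M,2M]$, because the two caches are disjoint. Let $p=\mathbb P(X'\ge1)\ge v/(1+v)$.

The variable $\sigma$ is geometric with parameter $p$. It is independent of $X$, which has the law of $X'$ given $X'\ge1$. Splitting at $\sigma=1/p$ gives $\mathbb E\sigma^{-1/2}\le3\sqrt p$. Therefore

$$\mathbb E\sqrt{\hat V}\le3\sqrt p\,\sqrt{v/p}=3\sqrt v .$$

Next, $\mathbb E(1+X')^{-1}\le\int_0^1e^{-v(1-s)}ds\le1/v$. Considering $v\le1$ and $v>1$ separately,

$$\mathbb E[1/\hat V]=p^{-2}\,\mathbb E[1/X';\,X'\ge1]\le\min\Big\{\frac1p,\frac2{vp^2}\Big\}\le\frac8v .$$

Averaging (11) over $\hat V$ gives (3) for the slots after estimation.

The estimation slots have expected regret at most $\min\{MT,2M/p\}\le\min\{MT,2+2M\}$. Since $2+2M\le4B$, this is at most $cB\log(1+MT/B)$. The comparison in Theorem 3(a) completes the proof. ∎
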